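# THE NUMBER OF CONVEX SUBPROBLEMS NEEDED TO COMPUTE A B-STATIONARY POINT FOR A CLASS OF PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quadratic objectives, the $\epsilon$-active set algorithm of Fukushima and Tseng terminates finitely with $\epsilon=0$. We ask how many subproblems are needed to reach an exact B-stationary point, and whether enlarging the active set reduces this number. We answer this for the problem of minimizing $\phi(x-y)-s^T(x+y)$ subject to $0\le x\perp y\ge0$, where $s\in\mathbb R^m$ is positive and $\phi$ is smooth and strongly convex with condition number $\kappa$. With $\epsilon=0$, the number can be exponential in $m$ for every $\kappa>1$. An algorithm that also switches pairs that are not biactive needs only $2^{O(\sqrt{m\log 2\kappa})}$ subproblems, and polynomially many for each fixed $\kappa<2$. For large $m$ and $3\cdot10^9\le\kappa\le2^m$, the first bound is optimal, up to the constant in the exponent, among all randomized algorithms that access $\phi$ through convex subproblems.

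**Key words.** MPEC, B-stationary point, $\epsilon$-active set, subexponential algorithm, oracle complexity

**AMS subject classifications.** 65K05, 90C33, 90C60

## 1. Introduction.

Fukushima and Tseng [6] proposed an $\epsilon$-active set algorithm for mathematical programs with linear complementarity constraints. Their erratum [7] notes that the original proof yields only M-stationary cluster points. It recovers B-stationarity, under an error bound, by enlarging the set of pairs treated as biactive. For quadratic objectives no enlargement seems to be called for, since the algorithm with $\epsilon=0$ stops at a B-stationary point after finitely many subproblems [7, Thm. 2.1(b)]. We ask how many subproblems are needed, and whether enlargement helps even in this case.

We consider the problem

$$
\begin{aligned}
&\text{minimize} && f(x,y):=\phi(x-y)-s^T(x+y)\\
&\text{subject to} && x_i\ge0,\quad y_i\ge0,\quad x_iy_i=0,\qquad i=1,\dots,m,
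\end{aligned}\tag{1}
$$

where $s>0$ and $\phi:\mathbb R^m\to\mathbb R$ is $(1/\kappa)$-strongly convex with a 1-Lipschitz gradient. The constant 1 is a normalization, obtained by scaling $f$. We denote this class by $\mathcal P(m,\kappa)$.

The class isolates the gap discussed in [7]. The uniform LICQ of [6] holds for every $\epsilon$, and the M-stationary points are isolated. The two multipliers of pair $i$, namely $\partial f/\partial x_i$ and $\partial f/\partial y_i$, always sum to $-2s_i$. Hence an M-stationary point with a biactive pair has multipliers $0$ and $-2s_i$ there and is not B-stationary. The example $z_1^4+z_2^2-z_2$ of [7], with the fourth power replaced by a square, agrees on the feasible set with a multiple of a member of $\mathcal P(1,1)$.

A *subproblem* consists of minimizing $\phi+h$ for a chosen proper closed convex function $h$. Its answer is the minimizer $t$, together with $\phi(t)$ and $\nabla\phi(t)$. This covers function and gradient evaluations, as well as the minimization of $f$ over a branch or over an $\epsilon$-relaxed branch. The data $s$ and $\kappa$ are known. We prove the following.

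- With $\epsilon=0$, the active-set method can need $2^{\Omega(m)}$ subproblems for quadratic $\phi$, for every $\kappa>1$ and every index selection rule (Theorem 2.1).
- A deterministic algorithm needs $2^{O(\sqrt{m\log2\kappa})}$ subproblems, and $O(m^5/(2-\kappa)^8)$ if $\kappa<2$, regardless of $s$ (Theorem 3.1).
- For large $m$ and $3\cdot 10^9\le\kappa\le2^m$, every randomized algorithm needs $2^{\Omega(\sqrt{m\log\kappa})}$ subproblems on $\mathcal P(m,\kappa)$ (Theorem 4.3).

Recent branch methods [9, 11] reach B-stationary points of more general problems. Problem (1) is also the DC program of minimizing $\phi(t)-\sum_i s_i|t_i|$, to which [12] applies. These works prove convergence or finite termination. For an exact B-stationary point of (1), the best earlier bound independent of $s$ that we know of is $2^{m/2}$ times a polynomial, which follows from Aldous's randomized local search [1]. Exponential lower bounds for all pivot rules are known for the active-set method on polytopes [2] and for local max-cut [10]. The feature of Theorem 2.1 is that the Hessian is arbitrarily close to the identity.

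Our algorithm treats the pairs in phases by size, an idea used for approximate equilibria of games in [3, 4]. The case $\kappa<2$ adapts that technique. The subexponential bound comes from ending each phase at a sparsely populated scale and searching exhaustively there. The lower bound uses random vectors that can only be learned in sequence, as in [14], and a recursion in the spirit of downward self-reductions [8].

We will use the dual description of (1), as in [13]. Let $S:=\operatorname{diag}(s)$, and let $\psi$ be the conjugate of $\phi$. Then $\psi$ is 1-strongly convex with a $\kappa$-Lipschitz gradient, and every such $\psi$ arises in this way. For $\sigma\in\{\pm1\}^m$, minimize $f$ subject only to $y_i=0$ if $\sigma_i=1$ and $x_i=0$ if $\sigma_i=-1$. In terms of $t=x-y$, this subproblem minimizes $\phi(t)-(S\sigma)^Tt$. Its optimal value is $-\Psi(\sigma)$ and its solution is $t(\sigma)$, where

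$$\Psi(\sigma):=\psi(S\sigma),\qquad t(\sigma):=\nabla\psi(S\sigma).$$

A feasible point is B-stationary if it has no feasible direction of first-order descent. Since the multipliers of a pair have a negative sum, such a point has no biactive pair. The B-stationary points therefore correspond, through $x-y=t(\sigma)$, to the sign vectors with

$$\sigma_it_i(\sigma)>0\qquad\forall i.\tag{2}$$

We call these sign vectors *stable*.

## 2. The algorithm with $\epsilon=0$.

The *branch* $\sigma$ is the set of feasible points with $\sigma_i(x_i-y_i)\ge0$ for all $i$. Suppose the minimizer of $f$ on this branch has exactly one biactive pair $i$. Then exactly one multiplier of that pair is negative. The algorithm of [6] with $\epsilon=0$ has no choice but to reverse $\sigma_i$ and minimize on the new branch.

**THEOREM 2.1.** *For every $\kappa>1$ and $n\ge1$, there is a quadratic problem in $\mathcal P(4n,\kappa)$ on which the algorithm with $\epsilon=0$, started on the branch $(-1,\dots,-1)$, changes branch $2(3^n-1)$ times. Every branch minimizer before the last has exactly one biactive pair.*

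*Proof.* Let $m=4n$. For $\xi\in\mathbb R^m$, write $(a_k,b_k,c_k,d_k)$ for the coordinates $4k-3,\dots,4k$, which form *level* $k$. Put $e_1:=1$ and $e_{k+1}:=e_k-b_k+d_k$. The *targets* $T_i(\xi)$ of the four coordinates of level $k$ are $e_k,a_k,b_k,c_k$, respectively.

We first describe the path. Suppose $e_k=e\in\{\pm1\}$ and all signs at levels $\ge k$ equal $-e$. Let $P(n+1,\cdot)$ be empty, and let $P(k,e)$ be the sequence

$$P(k+1,e);\quad\text{reverse }a_k,\text{ then }b_k;\quad P(k+1,-e);\quad\text{reverse }c_k,\text{ then }d_k;\quad P(k+1,e).$$

Each of the three calls meets its precondition, and at the end all signs at levels $\ge k$ equal $e$. The path $P(1,1)$ has $2(3^n-1)$ steps.

Let $\sigma$ be a point of this path whose next step reverses coordinate $i$, at level $l$. The recursion gives the following facts.

(i) All signs at levels $>l$ equal $e_{l+1}$ and agree with their targets. At level $l$, only coordinate $i$ differs from its target.

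(ii) At a level $k<l$, the only coordinate that differs from its target is $a_k$ during the first call and $c_k$ during the second. There is none during the third.

(iii) If $k<l$, then $d_{l'}=-e_{k+1}$ for some $l'$ with $k<l'\le l$. Indeed, take the first level after $k$ that is not in its third call.

For small $\lambda>0$, put $s_i:=\lambda^i$ and

$$\psi(S\xi):=\sum_{i=1}^m s_i^2\Big(\tfrac12\xi_i^2+\mu_i\xi_iT_i(\xi)\Big)+\lambda\sum_{k<k'}s_{4k'}^2(a_k-c_k)d_{k'}.$$

Here $\mu_j:=5/4$ for even $j$. For odd $j$ at level $k$,

$$\mu_j:=1+\tfrac54\lambda^2-\sum_{k'>k}\omega_{jk'}+\nu,\qquad \omega_{jk'}:=\lambda^{1+2(4k'-j)},\qquad \nu:=\lambda^{1+2m}.$$

Since $T_i$ involves only coordinates before $i$, the Hessian of $\psi$ has unit diagonal and off-diagonal entries $O(\lambda)$, with $n$ fixed. For small $\lambda$, a positive multiple of $f$ thus lies in $\mathcal P(m,\kappa)$.

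Let $H_j(\xi):=\partial_j\psi(S\xi)/s_j$. Then $H_j=\xi_j+\mu_jT_j$, up to an affine function with coefficients $O(\lambda)$. If $j$ is odd, lies at level $k$, and differs from its target at $\sigma$, then $\sigma_j=\sigma_{j+1}=-T_j(\sigma)$. Moreover, $e_{k+1}=T_j$ for $a_k$ and $e_{k+1}=-T_j$ for $c_k$. Differentiation gives

$$\sigma_jH_j(\xi)=\sum_{k'>k}\omega_{jk'}(1-e_{k+1}d_{k'})-\nu\tag{3}$$

for every $\xi$ that agrees with $\sigma$ at levels $\le k$.

Put $v:=-\sigma_iH_i(\sigma)$. If $i$ is odd, then $v=\nu$ by (i) and (3). If $i$ is even, then $v=\frac14+O(\lambda)$. So $0<v<\frac13$. Let $\xi$ agree with $\sigma$ except that $\xi_i=(1+v)\sigma_i$. Then $H_i(\xi)=0$.

If coordinate $j$ agrees with its target at $\sigma$, then $\sigma_jH_j(\xi)\ge2-\frac5{12}-O(\lambda)>0$. Every remaining $j\ne i$ is as in (ii), so (3) applies. By (iii), the term $l'$ in (3) is at least $2\omega_{jl'}$. Only the term $l$ can be negative, and it is at least $-\omega_{jl'}/3$. Since $\nu\le\omega_{jl'}$, we again get $\sigma_jH_j(\xi)>0$.

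Thus $t=\nabla\psi(S\xi)$ lies on the branch $\sigma$ and vanishes only in coordinate $i$. The vector $\nabla\phi(t)-S\sigma$ has the single nonzero entry $vs_i\sigma_i$, in that coordinate. These are the KKT conditions on the branch, so the algorithm follows the path. At its end all signs agree with their targets, and (2) holds. $\square$

## 3. An algorithm with enlarged active sets.

For $D\subseteq\{1,\dots,m\}$, let $\sigma\oplus D$ be $\sigma$ with the signs in $D$ reversed. Define

$$r(D):=\Big(\sum_{i\in D}s_i^2\Big)^{1/2},\qquad \gamma_i(\sigma):=\Psi(\sigma\oplus\{i\})-\Psi(\sigma).$$

Reversing $D$ moves $S\sigma$ a distance $2r(D)$. The curvature bounds on $\psi$ give

$$2r(D)^2\le\Psi(\sigma\oplus D)-\Psi(\sigma)+2\sum_{i\in D}s_i\sigma_it_i(\sigma)\le2\kappa r(D)^2\tag{4}$$

and, for disjoint $D$ and $E$,

$$\big|\Psi(\sigma\oplus(D\cup E))-\Psi(\sigma\oplus D)-\Psi(\sigma\oplus E)+\Psi(\sigma)\big|\le4\kappa\,r(D)r(E).\tag{5}$$

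By the first inequality in (4), $\sigma$ is stable whenever

$$\gamma_i(\sigma)<2s_i^2\qquad\forall i.\tag{6}$$

The algorithm has parameters $\eta\in(0,1]$ and $N\ge1$, and scales $\tau_0>\dots>\tau_{\bar k}>0$ with $\tau_0\ge\max_is_i$ and $\tau_{\bar k}<\min_is_i$. Put

$$R:=24\kappa^2\sqrt N/\eta^2,\qquad\epsilon_k:=R\tau_k,\qquad U_k:=\{i:s_i>\tau_k\},\qquad V_k:=\{i:s_i\le\tau_k\}.$$

We require that

$$r(V_k)^2\le N\tau_k^2,\qquad 2\epsilon_{k+1}\le\tau_k.\tag{7}$$

Let $\mathcal D_k:=\{D\subseteq U_k:r(D)\le2\epsilon_k\}$. We use two settings, each specifying a family $\mathcal N_k\subseteq\mathcal D_k$.

*Setting A (any $\kappa$).* Take $\eta=1$, $N=\sqrt{m\log_22\kappa}$, and $\mathcal N_k=\mathcal D_k$. With $c:=48\kappa^2$, define $\omega(\alpha):=\alpha^2$ for $\alpha\le1$ and $\omega(\alpha):=\exp(-\alpha^2/c^2)$ for $\alpha>1$. Call an integer power $\tau$ of 2 *sparse* if

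$$\sum_{i=1}^m\omega(s_i/\tau)\le N.$$

For fixed $i$, the sum of $\omega(s_i/\tau)$ over all powers of 2 is at most $\log_2c+3\le9\log_22\kappa$. Hence at most $9N$ powers of 2 are not sparse. Let $\tau_0\ge\max_is_i$ be sparse, and let $\tau_{k+1}$ be the largest sparse number not exceeding $\tau_k/(2R)$. Then (7) holds. Since $2\epsilon_k=c\sqrt N\tau_k$, we also have

$$\frac{\tau_k}{\tau_{k+1}}\le4R\,2^{9N},\qquad
|\mathcal N_k|\le\sum_{D\subseteq U_k}e^{N-r(D)^2/(c\tau_k)^2}=e^N\prod_{i\in U_k}\big(1+\omega(s_i/\tau_k)\big)\le e^{2N}.\tag{8}$$

*Setting B ($\kappa<2$).* Take $\eta=2-\kappa$, $N=m$, and $\tau_k=(2R)^{-k}\max_is_i$. Let $\mathcal N_k$ consist of the singletons in $\mathcal D_k$. Again (7) holds.

**THE MULTISCALE ACTIVE SET ALGORITHM FOR (1).** Choose any $\sigma\in\{\pm1\}^m$. For $k=1,\dots,\bar k$, let $W_k:=\{i:\tau_k<s_i\le\epsilon_{k-1}\}$. If $W_k=\emptyset$, skip phase $k$. Otherwise do the following.

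*Step 1.* Simultaneously reverse all $\sigma_i$ with $i\in V_{k-1}$ and $\sigma_it_i(\sigma)<0$.

*Step 2.* Repeat the following moves, in any order, until neither is available.

(a) Reverse $\sigma_i$ for some $i\in W_k$ with $\gamma_i(\sigma)\ge(2-\eta)s_i^2$.

(b) Replace $\sigma$ by $\sigma\oplus D$ for some $D\in\mathcal N_k$ with $\Psi(\sigma\oplus D)-\Psi(\sigma)\ge\tau_k^2/m$.

After the last phase, output the positive and negative parts $x,y$ of $t(\sigma)$.

The pairs switched in Step 2 need not be biactive. By (4), a pair switched in (a) satisfies $\sigma_it_i(\sigma)\le\kappa\epsilon_{k-1}$, so $\epsilon_{k-1}$ plays the role of an activity tolerance. Only equality-constrained subproblems are solved, and their solutions may violate the sign constraints before termination. For quadratic $\phi$, each subproblem is a linear system.

**THEOREM 3.1.** *For every problem in $\mathcal P(m,\kappa)$, a sign vector satisfying (6), and hence a B-stationary point, can be computed deterministically with*

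(a) *$2^{O(\sqrt{m\log2\kappa})}$ subproblems;*

(b) *$O(m^5/(2-\kappa)^8)$ subproblems if $\kappa<2$.*

*The implied constants are absolute.*

*Proof.* Let $\sigma^k$ be the sign vector after phase $k$, and let $\sigma^0$ be the initial one. We first claim that

$$\Psi(\sigma^k\oplus D)\le\Psi(\sigma^k)+\tau_k^2+(2-2\eta)r(D)^2\qquad\forall D\in\mathcal D_k.\tag{9}$$

If $k=0$ or $W_k=\emptyset$, then $\mathcal D_k=\{\emptyset\}$ and there is nothing to prove. Otherwise, move (b) is unavailable at $\sigma^k$. In Setting A this gives (9) directly. In Setting B, the first inequality in (4) gives $-2s_i\sigma^k_it_i(\sigma^k)\le\tau_k^2/m-2s_i^2$ for each $i\in D$. The second inequality in (4) then gives (9), because $2\kappa-2=2-2\eta$.

Next we bound the change during a phase $k+1$ that is not skipped. Put

$$a:=2\sum_{i\in V_k}s_i\max\{0,-\sigma_i^kt_i(\sigma^k)\},\qquad\rho_k:=5\kappa\sqrt N\tau_k/\eta.$$

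By (4), Step 1 increases $\Psi$ by at least $a$. Each iterate in Step 2 has the form $\sigma^k\oplus(D\cup E)$ with $D\subseteq U_k$ and $E\subseteq V_k$. Let $I$ be the increase in $\Psi$ from the start of Step 2 to this iterate.

By (7), move (b) changes only indices in $V_k$. Each index in $D$ has therefore been reversed by move (a), so

$$I\ge(2-\eta)r(D)^2.\tag{10}$$

By (4) and (7), $\Psi(\sigma^k\oplus E)-\Psi(\sigma^k)\le a+2\kappa N\tau_k^2$. If $r(D)\le2\epsilon_k$, then this bound, (5), and (9) yield

$$I\le(2-2\eta)r(D)^2+4\kappa\sqrt N\tau_k\,r(D)+3\kappa N\tau_k^2.\tag{11}$$

Write $r(D)=\alpha\kappa\sqrt N\tau_k/\eta$. Then (10) and (11) imply $\alpha^2\le4\alpha+3$, so $\alpha\le5$. Substituting back into (11), we obtain

$$r(D)\le\rho_k,\qquad I\le2\rho_k^2\le\epsilon_k^2.\tag{12}$$

Initially $D=\emptyset$. A move adds to $D$ at most one index, and that index has $s_i\le\epsilon_k$. So if (12) holds at one iterate, then $r(D)\le2\epsilon_k$ at the next. By induction, (12) holds throughout the phase. Each move increases $\Psi$ by at least $\tau_{k+1}^2/m$, so the phase has at most $mR^2(\tau_k/\tau_{k+1})^2$ moves.

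We now verify (6) at termination. Fix $i$. It belongs to $W_k$ for the first $k$ with $\tau_k<s_i$, so there is a last phase $k$ with $i\in W_k$. For this $k$ we have $\gamma_i(\sigma^k)<(2-\eta)s_i^2$. If $k=\bar k$, we are done.

Otherwise $s_i>\epsilon_k$, and $\sigma_i$ is never changed again. By (7), the phases after $k+1$ change only indices in $V_k$. By (12), the final vector thus differs from $\sigma^k$ on a set $F$ with $i\notin F$ and

$$r(F)\le\rho_k+\sqrt N\tau_k\le6\kappa\sqrt N\tau_k/\eta.$$

By (5), $\gamma_i$ increases by at most $4\kappa s_ir(F)\le\eta s_i\epsilon_k\le\eta s_i^2$. This proves (6).

Finally, by (7), each index lies in at most two of the sets $W_k$, so at most $2m$ phases are executed. Looking for a move takes at most $m+|\mathcal N_k|$ subproblems. The total number of subproblems is therefore

$$O\Big(m^2R^2\,\max_k(\tau_k/\tau_{k+1})^2\,\big(m+\max_k|\mathcal N_k|\big)\Big).$$

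In Setting B this is $O(m^3R^4)$, which proves (b). In Setting A, by (8), it is $2^{O(N)}$ times a fixed polynomial in $m$ and $\kappa$. If $2\kappa\le2^m$, then $\log_22\kappa\le N$ and the polynomial is also $2^{O(N)}$. If $2\kappa>2^m$, then $N>m$, and we instead maximize $\Psi$ by enumeration. This proves (a). $\square$

We illustrate the theorem with cuts. Let $A$ be the adjacency matrix of a graph on $m$ vertices with nonnegative weights and weighted degrees $d_i>0$. Given $0<\alpha<1$, put $s_i^2=\alpha d_i/2$ and

$$\psi(p)=\tfrac12p^T\big((1+\alpha^{-1})I-\alpha^{-1}\tilde A\big)p,\qquad\tilde A_{ij}:=A_{ij}/\sqrt{d_id_j}.$$

Since $\|\tilde A\|\le1$, we may take $\kappa=1+2/\alpha$. Here $\Psi(\sigma)$ is the weight of the cut $\sigma$ plus a constant. Thus $2^{O(\sqrt{m\log(2/\alpha)})}$ evaluations of $\psi$ and $\nabla\psi$ find a cut that no vertex $i$ can improve by $\alpha d_i$. This is a $\frac{1+\alpha}{1-\alpha}$-approximate pure equilibrium of the cut game. The polynomial algorithms of [3] and [5] reach factors of about 3 and 2.74, respectively.

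## 4. A matching lower bound.

We construct a random problem whose solution reveals the last of a long list of keys, while each subproblem reveals at most one new key. Fix integers $b\ge2$ and $n\ge1$, and put

$$B:=2^b-1,\quad\Delta:=B+10,\quad K:=10\Delta^2,\quad\zeta:=\frac1{100bK},\quad\beta:=500bK^2,\quad N:=200bn.$$

The coordinates are divided into levels $l=1,\dots,n$. Level $l$ has a *counter* of $b$ coordinates with $s_i^2=K^l$. It also has three *registers*, numbered $0,1,2$, each of $N$ coordinates with $s_i^2=K^l/N$. This uses at most $601bn^2$ coordinates. Any remaining coordinates have $s_i=1$ and do not enter the function $g$ below.

A *block* of level $l$ consists of *keys* $u_1,\dots,u_B\in\{\pm1\}^N$ and, if $l>1$, subblocks $0,\dots,B-1$ of level $l-1$. All blocks of one level use the same coordinates. Key $u_j$ is assigned to register $j\bmod2$ if $j<B$, and $u_B$ is assigned to register 2. For $\xi\in\mathbb R^m$, the *overlap* $q_j(\xi)$ is $1/N$ times the inner product of $u_j$ with the part of $\xi$ in its register. We set $q_0:=1$.

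List $\{\pm1\}^b$ as $c_0,\dots,c_B$ so that consecutive vectors differ in one coordinate. Put $F_0:=\{c_0\}$ and $F_j:=\{c_{j-1},c_j\}$ for $j\ge1$. With $i$ running over the counter of the block, define

$$\ell_*(\xi):=\sum_i(c_{0i}\xi_i-1),\qquad\ell_j(\xi):=\sum_ia_{ji}(c_{ji}\xi_i-1).$$

Here $a_{ji}=1$ if $j\ge1$ and $c_{j-1},c_j$ differ in coordinate $i$, and $a_{ji}=K$ otherwise. At a sign vector, $\ell_j\ge-2$ if the counter lies in $F_j$, and $\ell_j\le-2K$ if it does not.

The function of the block is $g:=\max\{A_*,A_0,\dots,A_B\}$, where

$$
\begin{aligned}
A_*&:=\ell_*-\Delta+\sum_{j=1}^B\big(q_j-\tfrac12\big)^+,\\
A_j&:=\ell_j+K(q_j-1)+j\Delta+E_j,\\
E_j&:=\Big(q_{j+1}+4\big(o_j-\tfrac12\big)^+-\tfrac12\Big)^++g_j/K\quad(j<B),\qquad E_B:=0.
\end{aligned}
$$

In these formulas, $g_j$ is the function of subblock $j$, and $o_j$ is the overlap of the last key of that subblock. At level 1 we set $g_j:=0$ and $o_j:=1$. Each $g$ is convex in $\xi$ and nondecreasing in every overlap.

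Let $\Omega:=[-1-\zeta,1+\zeta]^m$. On $\Omega$, both $\ell_j$ and $K(q_j-1)$ are at most $0.01$. Induction on the level gives

$$-3\Delta\le A_*\le-9,\qquad-1\le E_j\le4,\qquad A_j\le j\Delta+5,\qquad|g|\le K.\tag{13}$$

Call a piece *active* if it attains the maximum defining $g$. An active $A_j$ is at least $-3\Delta$. Since $(B+3)\Delta+5\le K/10$, we have on $\Omega$ that

$$A_j\text{ active}\quad\Longrightarrow\quad q_j\ge0.9\ \text{ and }\ \ell_j\ge-K/10.\tag{14}$$

Both (13) and (14) remain true if the overlaps are replaced by any numbers in $[-1-\zeta,1+\zeta]$.

Take one block of level $n$, with function $\bar g$, and define

$$\psi(p):=\tfrac12\|p\|^2+\min_{\xi\in\Omega}\Big\{K^n\bar g(\xi)+\tfrac\beta2\|p-S\xi\|^2\Big\}.\tag{15}$$

The second term is a Moreau envelope, so it is convex with a $\beta$-Lipschitz gradient. Thus $\psi$ defines a problem in $\mathcal P(m,1+\beta)$. Moreover, $\nabla\psi(p)=p+\beta(p-S\xi)$, where $\xi$ is the minimizer in (15).

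**LEMMA 4.1.** *Suppose $u_j^Tu_{j'}\le N/4$ for $j\ne j'$ in every block. Then every stable $\sigma$ equals the key $u_B$ of the top block on register 2 of level $n$.*

*Proof.* For a block of level $l$, the function $K^lg$ is $Ks_i^2$-Lipschitz in each coordinate $i$ of level $l$. The terms $o_j$ in its parent add at most $4Ks_i^2$ to this constant, and higher levels add nothing. Hence $K^n\bar g$ is $5Ks_i^2$-Lipschitz in each coordinate $i$.

Let $\xi$ minimize the expression in braces in (15) over all of $\mathbb R^m$, with $p=S\sigma$. Then $\pi_i:=\beta s_i^2(\sigma_i-\xi_i)$ defines a subgradient $\pi$ of $K^n\bar g$ at $\xi$. Thus $\|\xi-\sigma\|_\infty\le5K/\beta=\zeta$, so $\xi$ lies in $\Omega$ and is the minimizer in (15). Call $\pi_i/s_i^2$ the *force* on coordinate $i$. Since $t_i(\sigma)=s_i(\sigma_i+\pi_i/s_i^2)$, stability implies that

$$\text{a force of magnitude at least 1 has the sign of }\sigma_i.\tag{16}$$

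All functions below are evaluated at $\xi$. Suppose the counter of $\sigma$ lies in $F_j$ and $q_j\ge1-\zeta$. Then $A_j\ge j\Delta-4$, so (13) gives

$$A_j>A_*,\qquad\text{and}\qquad A_j>A_{j-1}\ \text{ if }j\ge1.\tag{17}$$

Say that a block of level $l$ is *selected* if, on levels $\le l$, the vector $\pi$ is a subgradient of $K^lg$ plus a nonnegative multiple of $u_B$ placed on register 2 of level $l$. The top block is selected. We show by induction on $l$ that $\sigma$ equals $u_B$ on this register for every selected block.

In a selected block, apart from the extra multiple of $u_B$, the force on level $l$ is a convex combination of contributions from the active pieces:

- $A_*$ contributes $c_0$ on the counter and $\sum_j\chi_ju_j$ on the registers. Here $\chi_j\in[0,1]$, with $\chi_j=1$ if $q_j>\frac12$ and $\chi_j=0$ if $q_j<\frac12$.
- $A_j$ contributes $(a_{ji}c_{ji})_i$ on the counter, $Ku_j$ if $j\ge1$, and $\chi u_{j+1}$ if $j<B$. Here $\chi\in[0,1]$, with $\chi=1$ if $q_{j+1}>\frac12$ or $o_j\ge1-\zeta$.

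If only $A_*$ were active, then the counter would be $c_0$ by (16), contradicting (17) with $j=0$. So let $J$ be the largest index with $A_J$ active. By (14), the counter lies in $F_j$ for every active $A_j$. Hence only $A_*$, $A_{J-1}$, and $A_J$ can be active.

Suppose $J\ge1$. Then $q_J\ge0.9$ by (14). Any other key $u_j$ of the block in the same register satisfies $\|u_j+u_J\|_1\le5N/4$, so

$$q_j\le\tfrac54(1+\zeta)-0.9<\tfrac12.$$

Consecutive keys lie in different registers. Thus, on the register of $u_J$, each active piece contributes $u_J$ times a number at least 1, and nothing else. By (16), $\sigma$ equals $u_J$ there, so $q_J\ge1-\zeta$. This last inequality also holds if $J=0$.

By (17), $A_J$ is therefore the only active piece. By (16), the counter equals $c_J$.

Suppose $J<B$. If $l>1$, then subblock $J$ is selected, because $A_J$ is the only active piece. The induction hypothesis gives $o_J\ge1-\zeta$, which also holds if $l=1$. By (16), $\sigma$ then equals $u_{J+1}$ on its register. Since $c_J\in F_{J+1}$, (17) gives $A_{J+1}>A_J$, a contradiction. Hence $J=B$, and $\sigma$ equals $u_B$ on register 2. $\square$

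Order the keys of a block recursively as

$$\text{subblock }0,\ u_1,\ \text{subblock }1,\ u_2,\ \dots,\ \text{subblock }B-1,\ u_B.$$

Number all keys $1,\dots,M$ in this order. Then $B^n\le M\le2B^n$, and key $M$ is the one in Lemma 4.1. Let $\bar g^k$ be obtained from $\bar g$ by replacing the overlaps of keys $k+1,\dots,M$ by the constant $\frac14$. It is convex and depends only on the first $k$ keys.

**LEMMA 4.2.** *Let $1\le k\le M$ and $\xi\in\Omega$. If keys $k,\dots,M$ all have overlap less than $\frac12$ at $\xi$, then $\bar g(\xi)=\bar g^k(\xi)$.*

*Proof.* We show by induction on the level that the replacement does not change the value of any block containing key $k$. Choose $j$ so that key $k$ is $u_{j+1}$ or lies in subblock $j$.

By (14), the pieces $A_{j'}$ with $j'>j$ are inactive both before and after the replacement. The pieces with $j'<j$ involve no replaced overlap, and the affected terms of $A_*$ remain zero.

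It remains to consider $A_j$. If key $k$ is $u_{j+1}$, then $A_j$ involves no replaced overlap. Otherwise $o_j$ and $q_{j+1}$ are less than $\frac12$ before and after, so the first term of $E_j$ remains zero. The value of $g_j$ is unchanged by induction. $\square$

**THEOREM 4.3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1202$ and $3\cdot10^9\le\kappa\le2^m$. Suppose a randomized algorithm accesses $\phi$ through at most $Q$ subproblems and, for every problem in $\mathcal P(m,\kappa)$, outputs a B-stationary point with probability at least $\frac12$. Then*

$$Q\ge2^{c\sqrt{m\log\kappa}}.$$

*Proof.* Let $b$ be the largest integer with $1+\beta\le\kappa$ and $601b\le m$. The assumptions give $b\ge2$ and $b=\Omega(\log\kappa)$. Take $n=\lfloor\sqrt{m/(601b)}\rfloor\ge1$. Then

$$M\ge2^{bn/2}=2^{\Omega(\sqrt{m\log\kappa})},$$

so it suffices to prove $Q\ge M$. Suppose $Q<M$. Fix the random choices of the algorithm, and draw all keys independently and uniformly.

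For a subproblem $h$, with conjugate $h^*$, consider

$$\Phi(p,\xi):=K^n\bar g(\xi)+\tfrac\beta2\|p-S\xi\|^2+\tfrac12\|p\|^2+h^*(-p),\qquad(p,\xi)\in\mathbb R^m\times\Omega.$$

This function is strongly convex. At its minimizer, $t:=\nabla\psi(p)=p+\beta(p-S\xi)$ belongs to $\partial h^*(-p)$. Hence $t$ minimizes $\phi+h$, with $\nabla\phi(t)=p$ and $\phi(t)=p^Tt-\psi(p)$. The answer is thus determined by $p$, $\xi$, and $\bar g(\xi)$. Let $\Phi^k$ denote $\Phi$ with $\bar g^k$ in place of $\bar g$.

Simulate the algorithm by answering its $k$th subproblem using $\bar g^k$. In the simulation, the $k$th subproblem depends only on keys $1,\dots,k-1$. For this subproblem, let $(p',\xi')$ minimize $\Phi^{k-1}$, and let $(p'',\xi'')$ minimize $\Phi^k$. Then $\xi'$ is independent of key $k$, and $\xi''$ is independent of keys $k+1,\dots,M$.

By Hoeffding's inequality, a key has overlap greater than $\frac14$ with an independent point of $\Omega$ with probability at most

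$$\exp\Big(-\frac{N}{32(1+\zeta)^2}\Big)\le e^{-N/33}.$$

So, outside an event of probability at most $2M^2e^{-N/33}$, the hypothesis of Lemma 4.1 holds, and for each $k\le Q$:

- key $k$ has overlap at most $\frac14$ at $\xi'$;
- keys $k+1,\dots,M$ have overlap at most $\frac14$ at $\xi''$.

In that case key $k$ also has overlap at most $\frac14$ at $\xi''$. Otherwise, monotonicity in the overlaps would give

$$\Phi^k(p',\xi')\le\Phi^{k-1}(p',\xi')\le\Phi^{k-1}(p'',\xi'')\le\Phi^k(p'',\xi'').$$

Uniqueness of the minimizer would then give $\xi''=\xi'$, a contradiction.

By Lemma 4.2, $\bar g=\bar g^k$ on a neighborhood of $\xi''$ in $\Omega$. Thus $(p'',\xi'')$ is a local, and hence global, minimizer of $\Phi$, and the simulated answer is the true one. The simulated and true runs therefore coincide.

The simulated output is independent of key $M$. By Lemma 4.1, the probability of success is at most

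$$2^{-N}+2M^2e^{-N/33}\le12\cdot4^{bn}e^{-6bn}<\tfrac12.$$

Averaging over the random choices of the algorithm gives a contradiction. $\square$

Theorems 3.1(a) and 4.3 show that $2^{\Theta(\sqrt{m\log\kappa})}$ subproblems are necessary and sufficient in the range of Theorem 4.3. The hard functions are piecewise quadratic, so that theorem makes no claim about explicitly given quadratics. The upper bounds use the form (1), and we do not claim them for general objectives. For fixed $\kappa$, the transition from polynomial to superpolynomial complexity lies between 2 and $3\cdot10^9$, and its exact location remains open.

## REFERENCES

[1] D. ALDOUS, *Minimization algorithms and random walk on the d-cube*, Ann. Probab., 11 (1983), pp. 403–413.

[2] E. BACH, Y. DISSER, S. HUIBERTS, AND N. MOSIS, *An unconditional lower bound for the active-set method in almost-linear programming*, preprint, arXiv:2507.16648, 2025.

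[3] A. BHALGAT, T. CHAKRABORTY, AND S. KHANNA, *Approximating pure Nash equilibrium in cut, party affiliation, and satisfiability games*, in Proc. 11th ACM Conference on Electronic Commerce, 2010.

[4] I. CARAGIANNIS, A. FANELLI, N. GRAVIN, AND A. SKOPALIK, *Efficient computation of approximate pure Nash equilibria in congestion games*, in Proc. 52nd IEEE Symposium on Foundations of Computer Science, 2011.

[5] I. CARAGIANNIS AND Z. JIANG, *Computing better approximate pure Nash equilibria in cut games via semidefinite programming*, in Proc. 55th ACM Symposium on Theory of Computing, 2023.

[6] M. FUKUSHIMA AND P. TSENG, *An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints*, SIAM J. Optim., 12 (2002), pp. 724–739.

[7] M. FUKUSHIMA AND P. TSENG, *An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints: Erratum*, SIAM J. Optim., 17 (2007), pp. 1253–1257.

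[8] P. HARSHA, D. MITROPOLSKY, AND A. ROSEN, *Downward self-reducibility in TFNP*, in Proc. 14th Innovations in Theoretical Computer Science Conference, 2023.

[9] Z. HU, X. LIU, S. ZENG, AND J. ZHANG, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, preprint, arXiv:2609.29888, 2026.

[10] B. MONIEN AND T. TSCHEUSCHNER, *On the power of nodes of degree four in the local max-cut problem*, in Proc. 7th International Conference on Algorithms and Complexity, 2010.

[11] A. NURKANOVIĆ AND S. LEYFFER, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, preprint, arXiv:2501.13835, 2025.

[12] J.-S. PANG, M. RAZAVIYAYN, AND A. ALVARADO, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), pp. 95–118.

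[13] J. F. TOLAND, *Duality in nonconvex optimization*, J. Math. Anal. Appl., 66 (1978), pp. 399–415.

[14] B. WOODWORTH AND N. SREBRO, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.
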